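\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{mathrsfs}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ST}{\mathcal{S}(\mathbb{T})}
\newcommand{\ii}{\mathrm{i}}
\allowdisplaybreaks

\begin{document}
\title[Shifts, convolution, and BIBO gain]
{Shifts, convolution, and BIBO gain of dynamic linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Time scale; shift; convolution; BIBO stability; impulse response;
balanced word; Faber polynomial; small divisors}

\begin{abstract}
We ask when the generalized shifts of a time scale are bounded in the
supremum norm, uniformly in the base point. Unless the graininess tends to
zero, this forces the graininess to be bounded away from zero. Under that
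assumption, it is equivalent to an estimate of the BIBO gain of all time
invariant systems, regressive or not, by the $L^1$ norms of their impulse
responses. If the graininess is also recurrent, we obtain necessary and
sufficient conditions in two cases. When it takes finitely many values, the
condition is that it be a balanced word. When the stability region is
connected, the condition is expressed by an Erd\H{o}s--Tur\'an sum of the
Faber polynomials of that region. For the graininess
$1+\varepsilon\cos 2\pi k\alpha$ with $\alpha$ irrational, this gives a sharp
transition at $\varepsilon=2/(2e^{\beta}+e^{-\beta})$, where $\beta$ is the
exponential rate of rational approximation of $\alpha$.
\end{abstract}

\maketitle

\section{Introduction}

The goal of this paper is to find the time scales on which the impulse
response of a time invariant system controls its bounded-input,
bounded-output (BIBO) gain. On $\mathbb{R}$ and $\mathbb{Z}$ the gain equals
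the $L^1$ norm of the impulse response. The usual proof relies on the fact
that translating an input does not change its supremum. On a nonuniform time
scale, translation is replaced by the generalized shift of \cite{bg1,laplace},
and it is not clear that the shifts of a bounded input are bounded at all. For
the calculus on time scales we refer to \cite{bp}.

Davis, Gravagne, Jackson, and Marks \cite{dgjm} work with two definitions of
BIBO stability. In the time varying case they measure an input by its
supremum \cite[Definition 5.5]{dgjm}. In the time invariant case they measure
it by the supremum of all its shifts \cite[Definition 5.11]{dgjm}. They point
out that the definitions differ. We ask for which time scales the two
measurements are equivalent.

The answer depends on the order in which the steps occur, which the stability
region does not detect. Suppose, for instance, that there are two step sizes.
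If they are arranged in a suitable Sturmian order, the gain of every system
is exactly the $L^1$ norm of its impulse response. If they are drawn
independently with the same frequencies, the stability region is unchanged,
but almost surely no constant multiple of that norm bounds the gain of all
systems (Example~\ref{sturmex}).

The following conventions are in force:
\begin{itemize}
\item the time scale $\T$ has $\min\T=0$, $\sup\T=\infty$, and bounded
graininess $\mu$;
\item systems are time invariant, with one input, one output, and any finite
number of states;
\item systems are solved forward in time and need not be regressive;
\item $M$ denotes a constant that may depend on $\T$ and change from line to
line.
\end{itemize}

In Section~\ref{secshift} we reduce the problem to graininess bounded away
from zero, unless $\mu(t)\to0$, and we identify the norm of the shifts with
the best constant in the gain estimate. Section~\ref{secregion} relates the
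problem to the stability region. We then solve it for recurrent graininess
when there are finitely many step sizes (Theorem~\ref{balance}) and when the
stability region is connected (Theorem~\ref{faber}, the main result). The
latter theorem also covers every recurrent graininess with
$\sup\mu<2\inf\mu$, or whose values are dense in an interval. It yields an
exact arithmetic criterion for sinusoidal graininess (Theorem~\ref{sine}).
For the remaining recurrent time scales we obtain only a necessary condition
and a slightly stronger sufficient one. Without recurrence we give a
characterization only for two step sizes and a fixed base point
(Theorem~\ref{two}).

The shift and convolution were developed by Bohner and Guseinov
\cite{bg1,bg2} and, through the Laplace transform, in \cite{laplace}; see
\cite{ott} for another approach. These works establish algebraic properties
such as the convolution theorem. The stability region is due to P\"otzsche,
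Siegmund, and Wirth \cite{psw}, and has been studied further by ergodic
methods \cite{jd} and in explicit cases \cite{anderson}. We know of no earlier
characterization of bounded shifts on a class of nonuniform time scales. Two
of our tools are classical. Comparing Newton polynomials with a logarithmic
potential inside a contour integral is standard in interpolation theory
\cite{walsh}, and our averaging of almost additive sequences follows Hyers
\cite{hyers}.

\section{Shifts}\label{secshift}

\subsection{General Case}
The shift with base point $r$ is linear and sends $e_z(t,r)$ to $e_z(t,s)$.
Its size can therefore be measured on sums of exponentials, on any time scale.

\begin{definition} \rm
For $r\in\T$, the {\em shift constant} $\kappa(r)\in[1,\infty]$ is the least
constant such that
$$
\Big|\sum_i\gamma_ie_{z_i}(t,s)\Big|\le\kappa(r)
\max_{\tau\in[r,t]\cap\T}\Big|\sum_i\gamma_ie_{z_i}(\tau,r)\Big|
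$$
for all $r\le s\le t$ in $\T$ and all finite sums with
$\gamma_i,z_i\in\mathbb{C}$. We say that $\T$ has {\em uniformly bounded
shifts} if $K:=\sup_r\kappa(r)<\infty$.
\end{definition}

Clearly $K=1$ for $[0,\infty)$ and $h\mathbb{N}_0$. Our first result rules
out, among others, all time scales in which an interval is followed by a gap.

\begin{theorem}[Reduction to Isolated Time Scales]\label{reduce}
Suppose $K<\infty$ and $\mu(s)>0$. Then $[0,s]\cap\T$ is finite, and
$\mu(r)\ge2\mu(s)/(K+1)$ for all $r\le s$. In particular, $\inf\mu>0$ unless
$\mu(t)\to0$ as $t\to\infty$.
\end{theorem}

\begin{proof}
Put $M_0=(K+1)/\mu(s)$, let $r\le s$, and let
$u=\sum\gamma_ie_{z_i}(\cdot,r)$. Since $e_z(\sigma(s),s)=1+\mu(s)z$, we have
$|\sum\gamma_iz_i|\le M_0\max|u|$, the maximum being over
$[r,\sigma(s)]\cap\T$. By the Hahn--Banach and Riesz theorems, this set
carries a measure $\omega$ of total variation at most $M_0$ with
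\begin{equation}\label{riesz}
z=\int e_z(\tau,r)\,d\omega(\tau),\quad z\in\mathbb{C}.
\end{equation}
Suppose $r\le s_0\le s$ and $[s_0,\sigma(s)]\cap\T=\{s_0<s_1<\dots<s_N\}$ is
finite. If $r=s_0$, then \eqref{riesz} is a polynomial identity. It forces
$\omega=(\delta_{s_1}-\delta_{s_0})/\mu(r)$, so $\mu(r)\ge2/M_0$.

Now let $r<s_0$. For $z>0$ the function $e_z(\cdot,r)$ is increasing, and
$$
1+z(s_0-r)\le e_z(s_0,r)\le e^{z(s_0-r)},\quad
e_z(s_i,r)=(1+\mu(s_{i-1})z)e_z(s_{i-1},r).
$$
Dividing \eqref{riesz} by $e_z(s_i,r)$ and letting $z\to\infty$ gives
$\omega(\{s_i\})=0$ for $i=N,\dots,1$ in turn. Hence
$z\le M_0e^{z(s_0-r)}$, and the choice $z=eM_0$ gives $s_0-r\ge1/(eM_0)$.
Thus $s_0$, if positive, is preceded by a gap of at least this length.
Starting at $s_0=s$ and moving left, we reach $0$ in finitely many steps. The
first case then applies to every $r\le s$.
\end{proof}

\subsection{Isolated Case}
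In view of Theorem~\ref{reduce}, {\em we assume for the rest of the paper} that
$$
\T=\{0=t_0<t_1<\cdots\},\quad \mu_k:=t_{k+1}-t_k,\quad
a:=\inf_k\mu_k>0,\quad b:=\sup_k\mu_k<\infty.
$$
The exponentials are now the polynomials
$$
E_{m,n}(z):=e_z(t_{m+n},t_m)=\prod_{k=m}^{m+n-1}(1+\mu_kz).
$$
For each $r$, the $E_{r,j}$ with $j\ge0$ form a basis of the polynomials. Let
$\|p\|_r$ be the sum of the moduli of the coefficients of $p$ in this basis.
We have
\begin{equation}\label{coef}
E_{m,n}=\sum_{j=0}^nc^{m,r}_{n,j}E_{r,j},\qquad
c^{m,r}_{n,j}=\frac{\mu_{r+j}}{2\pi\ii}\oint
\frac{E_{m,n}(z)}{E_{r,j+1}(z)}\,dz,
\end{equation}
where the contour winds once around all poles. Indeed, $E_{r,i}/E_{r,j+1}$ is
a polynomial for $i>j$, is $(1+\mu_{r+j}z)^{-1}$ for $i=j$, and is
$O(z^{-2})$ for $i<j$.

On finitely many points, every function agrees with a sum of exponentials.
So the shift of an arbitrary $u$, with base point $t_r$, is
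$u(t_{m+n},t_m)=\sum_jc^{m,r}_{n,j}u(t_{r+j})$, and
\begin{equation}\label{kappa}
\kappa(t_r)=\sup_{m\ge r,\;n\ge0}\|E_{m,n}\|_r.
\end{equation}

Consider the system
\begin{gather*}
x^\Delta(t)=Ax(t)+Bu(t),\quad x(t_r)=0,\\
y(t)=Cx(t),
\end{gather*}
with weighting pattern $G(t,s)=Ce_A(t,s)B$. Its {\em BIBO gain}, the least
$\eta$ such that $\sup|y|\le\eta\sup|u|$ for all inputs, is
$$
\eta_r(G)=\sup_{t\ge t_r}\int_{t_r}^t|G(t,\sigma(s))|\,\Delta s.
$$
We write $\eta(G):=\eta_0(G)=\sup_r\eta_r(G)$.

\begin{theorem}[Gain Characterization of the Shift Constant]\label{dual}
The number $\kappa(t_r)$ is the least constant in $[1,\infty]$ such that every
system satisfies
$$
\eta_r(G)\le\kappa(t_r)\int_{t_r}^\infty|G(t,t_r)|\,\Delta t.
$$
\end{theorem}

\begin{proof}
The telescoping sum
$$
\sum_{i=r}^{N-1}\mu_ie_\zeta(t_i,t_r)e_z(t_N,t_{i+1})
=\frac{e_\zeta(t_N,t_r)-e_z(t_N,t_r)}{\zeta-z}
$$
is a symmetric polynomial in $\zeta$ and $z$. Substituting $A$ for $z$ and
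taking linear combinations in $\zeta$, we recover the commutativity of the
convolution:
$$
y(t_N)=\sum_{i=r}^{N-1}\mu_iG(t_N,t_{i+1})u(t_i)
=\sum_{i=r}^{N-1}\mu_iG(t_i,t_r)u(t_N,t_{i+1}).
$$
This proves the inequality.

Conversely, fix $m>r$. Let $A$ be multiplication by $z$ on
$\mathbb{R}[z]/(E_{r,m-r})$, let $B$ be the polynomial $1$, and let $Cp$ be
$\mu_{m-1}^{-1}$ times the coefficient of $E_{r,m-r-1}$ in $p$. Then
$G(\cdot,t_r)$ is supported at $t_{m-1}$ and has integral $1$. The output is
$y(t_N)=u(t_N,t_m)$ for $N\ge m$, so the gain is $\sup_n\|E_{m,n}\|_r$. The
terms with $m=r$ in \eqref{kappa} equal $1$ and do not affect the supremum.
\end{proof}

We will also be interested in the two-sided estimate, with the impulse
applied at any time.

\begin{definition} \rm
The time scale $\T$ has the {\em gain property} if there is a constant $M$ such
that, for all systems and all $s\in\T$,
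$$
M^{-1}\eta(G)\le\int_s^\infty|G(t,s)|\,\Delta t\le M\eta(G).
$$
\end{definition}

By Theorem~\ref{dual}, the gain property implies that the shifts are uniformly
bounded.

\begin{lemma}\label{schur}
If the sums $\sum_{j\le n}|c^{m,r}_{n,j}|$ and $\sum_{n\ge j}|c^{m,r}_{n,j}|$
are bounded uniformly in the remaining indices, then $\T$ has the gain
property.
\end{lemma}

\begin{proof}
Let $S_m(n)=\sum_{j<n}|G(t_{m+j},t_m)|$. Substituting $A$ in \eqref{coef} and
using the second bound gives $S_m(n)\le MS_r(n)$ for all $m,r,n$. The first
bound and Theorem~\ref{dual} then give
$\eta(G)\le MS_0(\infty)\le MS_m(\infty)$. For the other inequality,
$$
pS_m(n)\le M\sum_{r=1}^pS_r(n)
\le M\sum_{N=1}^{p+n}\sum_{r=1}^N|G(t_N,t_r)|\le\frac{M(p+n)}{a}\,\eta(G).
$$
Divide by $p$, and let $p\to\infty$ and then $n\to\infty$.
\end{proof}

\section{Stability Region}\label{secregion}

With the convention $\log0=-\infty$, the stability region of \cite{psw} is
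$$
\ST=\big\{z\in\mathbb{C}:\limsup_{n\to\infty}t_n^{-1}\log|E_{0,n}(z)|<0\big\}.
$$
We will see that, for recurrent graininess, bounded shifts force the
exponentials to grow very regularly outside this set.

\begin{definition} \rm
The time scale $\T$ is {\em recurrent} if there are $m_1<m_2<\cdots$ with
$\lim_l\mu_{m_l+k}=\mu_k$ for every $k\ge0$. A probability measure $\nu$ on
$[a,b]$ is the {\em limit distribution} of $\T$ if, for each
$\varphi\in C[a,b]$,
$$
\lim_{n\to\infty}\frac1n\sum_{k=m}^{m+n-1}\varphi(\mu_k)=\int\varphi\,d\nu
\quad\text{uniformly in }m.
$$
\end{definition}

Periodic and almost periodic sequences are recurrent, as is almost every path
of a stationary process. Let $Z$ be the closure of $\{-1/\mu_k:k\ge0\}$. When
$\nu$ exists, put
$$
U(z):=\int\log|1+\mu z|\,d\nu(\mu).
$$
This function is upper semicontinuous, is continuous off $Z$, and tends to
$\infty$ with $|z|$. Moreover, $U(x+\ii y)$ is strictly increasing in $|y|$.
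Off $Z$ we have $n^{-1}\log|E_{m,n}|\to U$, and for $x\in Z$ we have
$|E_{0,n}(x)|\le|E_{0,n}(x+\ii y)|$. It follows that
\begin{equation}\label{region}
\ST=\{U<0\}\quad\text{whenever $U<0$ on $Z$}.
\end{equation}

\begin{theorem}[Necessary Condition]\label{nec}
Suppose $\T$ is recurrent and has uniformly bounded shifts. Then $\T$ has a
limit distribution, $Z\subset\ST=\{U<0\}$, and
\begin{equation}\label{twosided}
K^{-2}\le|E_{m,n}(z)|e^{-nU(z)}\le K^2,\quad z\notin\ST,\ m,n\ge0.
\end{equation}
\end{theorem}

\begin{proof}
By recurrence, $E_{m,n}$ is a limit of polynomials $E_{m',n}$ with
$m'\to\infty$. So \eqref{kappa} gives
\begin{equation}\label{sym}
\|E_{m,n}\|_r\le K\quad\text{for all }m,r,n,
\end{equation}
and consequently
\begin{equation}\label{point}
|E_{m,n}(z)|\le K\max_{j\le n}|E_{r,j}(z)|.
\end{equation}
For $x>0$ this says $|\log E_{m,n}(x)-\log E_{r,n}(x)|\le\log K$. Averaging
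over $r=0,n,\dots,(p-1)n$, we get
\begin{equation}\label{average}
\Big|\frac1n\log E_{m,n}(x)-\frac1{pn}\log E_{0,pn}(x)\Big|\le\frac{\log K}n.
\end{equation}
Exchanging $n$ and $p$ shows that $n^{-1}\log E_{m,n}(x)$ converges, uniformly
in $m$, to a limit independent of $m$. The closed span in $C[a,b]$ of the
functions $\mu\mapsto\log(1+\mu x)$ contains $\mu,\mu^2,\dots$, so it is all of
$C[a,b]$. Hence $\nu$ exists.

Let $z\notin Z$ with $U(z)>0$, and fix $m,i$. Since $|E_{m,j}(z)|\to\infty$ as
$j\to\infty$, there is an $n\ge0$ with
$|E_{m,i+n}(z)|=\max_{j\le i+n}|E_{m,j}(z)|$. By \eqref{point},
$$
|E_{m+i,n}(z)|\le K|E_{m,i+n}(z)|=K|E_{m,i}(z)|\,|E_{m+i,n}(z)|.
$$
Thus $|E_{m,i}(z)|\ge1/K$ for all $m,i$. Now \eqref{point} becomes
$|E_{m,n}(z)|\le K^2|E_{r,n}(z)|$, and averaging as in \eqref{average} proves
the bounds \eqref{twosided} at $z$.

The case $i=1$ shows that every such $z$ has distance at least $1/(Kb)$ from
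$Z$. So $U\le0$ at the nonreal points of the open $1/(Kb)$-neighborhood of $Z$.
By strict monotonicity in $|y|$, $U<0$ on this whole neighborhood, and
\eqref{region} applies. Finally, a point where $U=0$ lies off $Z$ and is a limit
of points where $U>0$. So \eqref{twosided} holds there by continuity.
\end{proof}

If bounds of this kind persist a little way into the stability region, the
converse holds.

\begin{theorem}[Sufficient Condition]\label{suf}
Suppose $\T$ has a limit distribution, and there is a compact set $Y$ with
$Z\subset Y\subset\{U<0\}$ such that $\log|E_{m,n}(z)|-nU(z)$ is bounded for
$z\notin Y$ and $m,n\ge0$. Then $\T$ has the gain property.
\end{theorem}

\begin{proof}
Choose a cycle in $\{U<0\}\setminus Y$ that winds once around each point of
$Y$. On it, $-M\le U\le-\epsilon$ for some $\epsilon>0$. Then \eqref{coef}
gives $|c^{m,r}_{n,j}|\le Me^{-\epsilon(n-j)}$, and Lemma~\ref{schur} applies.
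\end{proof}

\section{Balance}

In this section the graininess takes finitely many values, so that
$\mu_0\mu_1\cdots$ is a word over a finite alphabet.

\subsection{Recurrent Case}
Let $N_h(m,n)$ count the occurrences of the letter $h$ among
$\mu_m,\dots,\mu_{m+n-1}$. We call the graininess {\em balanced} if
$N_h(m,n)-N_h(r,n)$ is bounded over all $h,m,r,n$. (The bound need not be $1$.)

\begin{theorem}[Balance Condition]\label{balance}
Let $\T$ be recurrent, with finitely many step sizes. The following are
equivalent:
\begin{itemize}
\item[(i)] $\T$ has uniformly bounded shifts;
\item[(ii)] $\T$ has the gain property;
\item[(iii)] the graininess is balanced.
\end{itemize}
\end{theorem}

\begin{proof}
We have seen that (ii) implies (i). If (i) holds, \eqref{point} gives
$$
\Big|\sum_h\big(N_h(m,n)-N_h(r,n)\big)\log(1+hx)\Big|\le\log K,\quad x>0.
$$
The finitely many functions $\log(1+hx)$ are linearly independent, since their
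derivatives have distinct poles. This gives (iii).

Assume (iii). Averaging as in \eqref{average} produces frequencies $\nu_h$
such that $N_h(m,n)-n\nu_h$ is bounded. By recurrence each letter occurs
infinitely often, so $\nu_h>0$. Hence $U=-\infty$ on the finite set $Z$. Let $Y$
be a union of small closed discs centered at its points. Outside $Y$,
$$
\log|E_{m,n}(z)|-nU(z)
=\sum_h\big(N_h(m,n)-n\nu_h\big)\log\Big|\frac{1+hz}{1+bz}\Big|
$$
is bounded, and Theorem~\ref{suf} gives (ii).
\end{proof}

\begin{example} \rm
Periodic, Sturmian, and Thue--Morse words are recurrent and balanced, so they
give the gain property for any step sizes. Next let $a<b$, let $\alpha$ be
irrational, and let $0<\gamma<1$. Set $\mu_k=b$ if the fractional part of
$k\alpha$ is less than $\gamma$, and $\mu_k=a$ otherwise. By Kesten's theorem
\cite{kesten}, $N_b(0,n)-n\gamma$ is bounded if and only if
$\gamma\in\mathbb{Z}+\alpha\mathbb{Z}$. So this time scale has the gain
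property exactly for these countably many $\gamma$.
\end{example}

\subsection{Two Valued Case}
With two step sizes we can drop recurrence and fix the base point at $0$, as
is done in \cite{dgjm}.

\begin{theorem}[Subadditivity Condition]\label{two}
Suppose the graininess takes two values $a<b$, and takes the value $a$
infinitely often. Let
$$
\delta:=\sup_{m,n\ge0}\frac{t_{m+n}-t_m-t_n}{b-a}.
$$
Then $\kappa(0)=1$ if and only if $\delta=0$, and $\kappa(0)<\infty$ if and
only if $\delta<\infty$.
\end{theorem}

\begin{proof}
Write $x=1+az$, $y=1+bz$, and $d(n)=N_b(0,n)$, so that
$E_{0,n}=x^{n-d(n)}y^{d(n)}$. Define the {\em excess} of $x^py^q$ to be
$q-d(p+q)$. The excess of $E_{m,n}$ is
$$
d(m+n)-d(m)-d(n)=\frac{t_{m+n}-t_m-t_n}{b-a}.
$$
Comparing leading coefficients in \eqref{coef} gives
$\kappa(0)\ge(b/a)^\delta$, which proves both necessity statements.

We show by induction on $p$ that $\|x^py^q\|_0\le1$ if the excess is at most
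$0$. A monomial of excess $0$ is a basis element. If the excess is negative,
then $p\ge1$ and
$$
x^py^q=\Big(1-\frac ab\Big)x^{p-1}y^q+\frac ab\,x^{p-1}y^{q+1}.
$$
Both monomials on the right have excess at most $0$, which completes the
induction. In particular, $\delta=0$ implies $\kappa(0)=1$.

Let $0<\delta<\infty$, and choose $l$ with $l-d(l)\ge2\delta$. Then any $l$
consecutive letters include at least $\delta$ copies of $a$. So a monomial of
degree $n$ with excess in $(0,\delta]$ equals $E_{0,n'}P$, where
$n'=\max(0,n-l)$ and $P$ is a monomial in $x,y$ of degree at most $l$. Now
$\|E_{0,n'}P\|_0=\|P\|_{n'}$ depends only on $P$ and
$\mu_{n'},\dots,\mu_{n'+l-1}$, so it takes finitely many values. Hence
$\kappa(0)<\infty$.
\end{proof}

The condition $\delta=0$ says that no block contains more long steps than the
initial block of the same length. These are the {\em prefix normal} words of
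Fici and Lipt\'ak \cite{fl}.

\begin{example}\label{sturmex} \rm
Let $t_n=an+(b-a)\lceil n\gamma\rceil$ with $\gamma\in(0,1)$ irrational. Then
$\delta=0$, so $\kappa(0)=1$. The graininess is Sturmian, and the reversal of
every block of a Sturmian word occurs in it \cite[Chapter 2]{lothaire}. Given
$n$, choose $N$ with $\mu_{N-1-i}=\mu_i$ for $0\le i<n$. Then
$$
\eta(G)\ge\sum_{i<n}\mu_{N-1-i}|G(t_N,t_{N-i})|=\sum_{i<n}\mu_i|G(t_i,0)|.
$$
With Theorem~\ref{dual}, this shows that the classical formula
$$
\eta(G)=\int_0^\infty|G(t,0)|\,\Delta t
$$
holds for every system on this aperiodic time scale.

Now choose the steps independently, with $b$ having probability $\gamma$.
Almost surely the letter frequencies, and hence $\ST$, are the same as before.
But there are arbitrarily long runs of $b$, so $\delta=\kappa(0)=\infty$.
\end{example}

\section{Discrepancy}

When there are infinitely many step sizes, counting letters must be replaced
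by another measure of discrepancy. The stability region supplies one.

\subsection{Connected Case}
Put $J=[-1/a,-1/b]$. Suppose for now that $\T$ has a limit distribution and
that $U<0$ on $J$. With the principal logarithm,
$$
\Phi(z):=(1+bz)\exp\int\log\frac{1+\mu z}{1+bz}\,d\nu(\mu)
$$
is analytic off $J$, satisfies $|\Phi|=e^U$, and has a simple pole at $\infty$.
Fix $1<R<R_1$ with $\max_JU<-\log R_1$. Then $w=1/\Phi(z)$ is a proper
holomorphic map from $\{U>-\log R_1\}\cup\{\infty\}$ to the disc $|w|<R_1$. It
has a single simple zero, so it is a conformal bijection. Its inverse
$z(w)=\gamma/w+O(1)$ has $\gamma>0$ and $z(1)=0$. By \eqref{region}, $\ST$ is the
interior of the Jordan curve $\{z(w):|w|=1\}$. The {\em Faber polynomials}
$F_j$ of this region are given by
$$
\log\frac{w(z(w)-\zeta)}{\gamma}=-\sum_{j=1}^\infty\frac{F_j(\zeta)}jw^j.
$$

\begin{definition} \rm
The {\em Faber discrepancy} of $\T$ is the sequence
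$$
\mathscr{D}_n:=\sum_{j=1}^\infty\frac1j
\Big|\sum_{k=0}^{n-1}F_j(-1/\mu_k)\Big|.
$$
\end{definition}

This has the form of the sum in the Erd\H{o}s--Tur\'an inequality, with Faber
polynomials in place of characters.

\begin{theorem}[Faber Discrepancy Condition]\label{faber}
Let $\T$ be recurrent. Suppose that $\ST$ is connected, or that $b<2a$, or that
the $\mu_k$ are dense in $[a,b]$. The following are equivalent:
\begin{itemize}
\item[(i)] $\T$ has uniformly bounded shifts;
\item[(ii)] $\T$ has the gain property;
\item[(iii)] $\T$ has a limit distribution, $U<0$ on $J$, and
$\sup_n\mathscr{D}_n<\infty$.
\end{itemize}
\end{theorem}

Before the proof, we rewrite \eqref{coef} in the variable $w$ and establish two
lemmas. Let $[w^j]f$ be the $j$th coefficient of a power series $f$. Let $W$
be the Banach algebra of series with $\|f\|_W:=\sum_j|[w^j]f|<\infty$. For
$\mu\in[a,b]$, the function
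$$
\ell_\mu(w):=\log\big(w(1+\mu z(w))\big)
=\log(\gamma\mu)-\sum_{j=1}^\infty\frac{F_j(-1/\mu)}jw^j
$$
is analytic for $|w|<R_1$, real for real $w$, and jointly continuous in
$(\mu,w)$. We have $\ell_\mu(1)=0$. Also $\int\ell_\mu\,d\nu=0$, since the real
part of this integral is $\log|w|+U(z(w))=0$. Put
$$
L_n:=\sum_{k=0}^{n-1}\ell_{\mu_k},\qquad H_n:=e^{L_n},\qquad
\psi(w):=-w^2z'(w).
$$
The function $\psi$ is analytic and has no zeros for $|w|<R_1$. Since $L_n(1)=0$,
\begin{equation}\label{DL}
\mathscr{D}_n\le\|L_n\|_W\le2\mathscr{D}_n.
\end{equation}
We have $E_{m,n}(z(w))=w^{-n}H_{m+n}/H_m$. Integrating over the boundary of
$\ST$ in \eqref{coef} therefore gives
\begin{equation}\label{coefw}
c^{m,r}_{n,j}=\mu_{r+j}\,[w^{n-j}]
\Big(\psi\,\frac{H_{m+n}H_r}{H_mH_{r+j+1}}\Big).
\end{equation}
The function in parentheses varies with $n$ and $j$, so a bound on its norm in
$W$ does not by itself bound the sums in Lemma~\ref{schur}. The next lemma
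deals with this.

\begin{lemma}\label{diag}
Let $f_0,f_1,\dots\in W$ satisfy $\|f_i\|_W\le M_1$ and
$|[w^j](f_{i+1}-f_i)|\le M_1R^{-j}$ for all $i,j$. Then
$\sum_{i\ge0}|[w^i]e^{f_i}|$ is bounded by a constant depending only on $M_1$
and $R$.
\end{lemma}

\begin{proof}
Let $\lambda_i(j)=|[w^j]f_i|$. For a finitely supported sequence
$k=(k_1,k_2,\dots)$ of nonnegative integers, put $|k|=\sum jk_j$. Expanding the
exponential,
\begin{equation}\label{parts}
\sum_i|[w^i]e^{f_i}|\le e^{M_1}\sum_k\prod_{j\ge1}
\frac{\lambda_{|k|}(j)^{k_j}}{k_j!}.
\end{equation}
Fix $p\ge0$ and $d\ge1$. We estimate the contribution of those
$k\in\mathbb{N}_0^d$ with $\sum k_j=p$. Set $\epsilon_j=M_1\min(1,pjR^{-j})$.
Then $\sum_j\epsilon_j\le M_2\log(p+2)$, where $M_2$ depends only on $M_1$ and
$R$. For every $k\in\mathbb{N}_0^d$ define
$$
\tau_j=\sum_{l>j}lk_l,\qquad \lambda_j'=\lambda_{\tau_j}(j)+\epsilon_j.
$$
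The number $\lambda'_j$ depends only on $k_{j+1},\dots,k_d$. Summing over $k_1$,
then $k_2$, and so on, we obtain
\begin{equation}\label{poisson}
\sum_{k\in\mathbb{N}_0^d}\prod_{j=1}^d
e^{-2\lambda_j'}\frac{(2\lambda_j')^{k_j}}{k_j!}=1.
\end{equation}
If $\sum k_j=p$, then $0\le|k|-\tau_j\le pj$, and so
$|\lambda_{|k|}(j)-\lambda_{\tau_j}(j)|\le\epsilon_j$. For these $k$,
$$
\lambda_{|k|}(j)\le\lambda_j',\qquad
\sum_{j=1}^d\lambda_j'\le M_1+2M_2\log(p+2).
$$
By \eqref{poisson}, they contribute at most $2^{-p}e^{2M_1}(p+2)^{4M_2}$ to the
sum over $k$ in \eqref{parts}. Let $d\to\infty$ and sum over $p$.
\end{proof}

The converse direction is harder, because the shifts give information only
about products of several $H_n$, and only in bases adapted to $\T$. We first
take logarithms in the algebra of transfer functions with finite gain. We
then embed this algebra in $W$.

\begin{lemma}\label{log}
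Suppose $\T$ is recurrent and has uniformly bounded shifts, and $U<0$ on $J$.
Then $\sup_n\|L_n\|_W<\infty$.
\end{lemma}

\begin{proof}
Passing to a subsequence of the recurrence times, we may define
$\mu_k:=\lim_l\mu_{m_l+k}$ for $k<0$ as well. Every finite block of the
extended sequence is a limit of blocks lying arbitrarily far to the right.
Extend $E_{m,n}$ to $m\in\mathbb{Z}$, and extend $L_n$ and $H_n$ to
$n\in\mathbb{Z}$ by $L_{n+1}-L_n=\ell_{\mu_n}$. Then \eqref{sym} and
\eqref{coefw} hold for all $m,r\in\mathbb{Z}$. Since $\int\ell_\mu\,d\nu=0$,
\begin{equation}\label{small}
L_{m+n}-L_m=o(n)\quad\text{as }n\to\infty,
\end{equation}
uniformly in $m\in\mathbb{Z}$ and on compact subsets of $|w|<R_1$. The same is
then true of the derivatives.

\smallskip
{\em Step 1: the gain norm.} For $N\in\mathbb{Z}$ and $i\ge0$, let
$$
v_{N,i}:=1/E_{N-i,i}=w^iH_{N-i}/H_N.
$$
Each formal power series $f$ in $w$ has a unique expansion
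$f=\sum_if_{N,i}v_{N,i}$. Put
$$
|f|_N:=\sum_i|f_{N,i}|,\qquad \|f\|:=\sup_N|f|_N.
$$
The quantity $\|f\|$ is lower semicontinuous under coefficientwise convergence,
so the triangle inequality applies to coefficientwise convergent series. From
$v_{N,i}v_{N-i,l}=v_{N,i+l}$ we get $\|fg\|\le\|f\|\,\|g\|$.

If $N=m+i+n$ with $n\ge0$, then
$$
\frac1{E_{m,i}}=\frac{E_{m+i,n}}{E_{m,i+n}}
=\sum_{j=0}^nc^{m+i,m}_{n,j}\,v_{N,i+n-j},
$$
so $|1/E_{m,i}|_N\le K$ by \eqref{sym}. This bound extends to every $N$.
Indeed, the coefficients $f_{N,0},\dots,f_{N,l}$ of a fixed series depend
continuously on the block $\mu_{N-l},\dots,\mu_{N-1}$, which is a limit of
blocks far to the right. Thus $\|v_{N,i}\|\le K$, and hence
\begin{equation}\label{equiv}
\|f\|\le K|f|_N\quad\text{for all }f\text{ and }N.
\end{equation}

\smallskip
{\em Step 2: analytic functions have finite norm.} We claim that
\begin{equation}\label{back}
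f_{N,i}=\mu_{N-i}\,[w^i]\big(\psi fH_N/H_{N-i+1}\big).
\end{equation}
It suffices to take $f=v_{N,l}$. The right side vanishes if $l>i$. If $l\le i$,
then by \eqref{coefw} it equals $c^{N-i,N-i}_{i-l,0}$, which is $1$ for $l=i$ and
$0$ otherwise. This proves \eqref{back}. By \eqref{small},
$|H_N/H_{N-i+1}|\le MR^{i/2}$ on $|w|=R$. Cauchy's estimate now gives
\begin{equation}\label{analytic}
\|f\|\le M\max_{|w|\le R}|f(w)|\quad\text{for $f$ analytic on $|w|\le R$}.
\end{equation}

\smallskip
{\em Step 3: logarithms.} Write $v_i=v_{0,i}=w^iH_{-i}$ and
$\vartheta=w\,d/dw$. Let $\vartheta^{-1}$ be the inverse of $\vartheta$ on series
without constant term. For $i\ge1$,
$$
\vartheta v_i=(i+\vartheta L_{-i})v_i,\qquad
\vartheta^{-1}v_i=v_i\int_0^1\tau^{i-1}e^{L_{-i}(\tau w)-L_{-i}(w)}\,d\tau.
$$
For large $i$ and $|w|\le R$, the derivative form of \eqref{small} gives
$$
|L_{-i}(\tau w)-L_{-i}(w)|\le\tfrac i2(1-\tau)\le-\tfrac i2\log\tau,
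$$
so the integral has modulus at most $2/i$. By Step 1 and \eqref{analytic},
$\|\vartheta v_i\|\le Mi$ and $\|\vartheta^{-1}v_i\|\le M/i$ for all $i\ge1$. A
series divisible by $w^i$ involves only the $v_l$ with $l\ge i$. Therefore
$$
\|\vartheta^{-1}(f\,\vartheta v_i)\|\le\frac Mi\|f\,\vartheta v_i\|\le M\|f\|
\quad\text{for all }f.
$$

Now let $g=L_n-L_{r+n}+L_r$ and $Q=e^g=E_{0,n}/E_{r,n}$, where $n,r\ge0$.
Dividing \eqref{coef} by $E_{r,n}$ gives $Q=\sum_jc^{0,r}_{n,j}v_{r+n,n-j}$. So
$\|Q\|\le K^2$ by \eqref{sym} and \eqref{equiv}, and likewise
$\|Q^{-1}\|\le K^2$. In particular, the real number $g(0)$ is bounded. Moreover,
$$
g-g(0)=\vartheta^{-1}(Q^{-1}\vartheta Q)
=\sum_{i\ge1}Q_{0,i}\,\vartheta^{-1}(Q^{-1}\vartheta v_i).
$$
Thus $\|g\|\le M$, independently of $n$ and $r$. Averaging over
$r=0,n,\dots,(p-1)n$ gives $\|L_n-L_{pn}/p\|\le M$. As $p\to\infty$,
$L_{pn}/p\to0$ coefficientwise by \eqref{small}. Hence
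\begin{equation}\label{Lbound}
\|L_n\|\le M,\qquad\|H_n^{-1}\|\le e^M,\qquad n\ge0.
\end{equation}

\smallskip
{\em Step 4: comparison with $W$.} Apply \eqref{back} to $f/(\psi H_N)$. By
\eqref{analytic} and \eqref{Lbound},
\begin{equation}\label{rows}
\sum_{i\ge0}\big|[w^i](f/H_{N-i+1})\big|\le M\|f\|,\quad N\ge0.
\end{equation}
Let $\mathcal{K}$ be the set of analytic functions $h$ on $|w|<1$ with
$K^{-2}\le|h|\le K^2$. It is compact and metrizable under locally uniform
convergence, and it contains $H_n$ for $n\ge0$ by \eqref{twosided}. Let $\omega$
be a weak limit point of the probability measures
$p^{-1}\sum_{n=0}^{p-1}\delta_{H_n}$ on $\mathcal{K}$. Each function
$h\mapsto|[w^i](f/h)|$ is continuous on $\mathcal{K}$. Truncate \eqref{rows} to
$i\le l$, average over $l\le N<p$, pass to the limit in $p$, and then let
$l\to\infty$. The result is
$$
\int_{\mathcal{K}}\|f/h\|_W\,d\omega(h)\le M\|f\|.
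$$
The case $f=1$ shows that $1/h\in W$ for almost every $h$. Wiener's lemma says
that an element of $W$ without zeros in the closed unit disc is invertible in
$W$. So $h\in W$ for almost every $h$. Choose $\Lambda$ so that
$\mathcal{K}'=\{h\in\mathcal{K}:\|h\|_W\le\Lambda\}$ has positive measure. On
$\mathcal{K}'$ we have $\|f\|_W\le\Lambda\|f/h\|_W$, and therefore
$$
\|f\|_W\le\frac{\Lambda M}{\omega(\mathcal{K}')}\,\|f\|\quad\text{for all }f.
$$
Together with \eqref{Lbound}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{faber}]
As before, (ii) implies (i). Assume (i). By Theorem~\ref{nec}, $\nu$ exists and
$Z\subset\ST=\{U<0\}$. We check that $J\subset\ST$ under each of the three
hypotheses. If the $\mu_k$ are dense in $[a,b]$, then $Z=J$. If $b<2a$, then
$|1+\mu x|<1$ for $x\in J$ and $\mu\in[a,b]$. If $\ST$ is connected, its
projection to the real axis is an interval containing both endpoints of $J$,
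and this interval lies in $\ST$ because $U(x)\le U(x+\ii y)$. Now
Lemma~\ref{log} and \eqref{DL} give (iii).

Assume (iii). By \eqref{coefw}, $|c^{m,r}_{n,j}|\le b\,|[w^{n-j}]e^f|$, where
$$
f=\log\psi+L_{m+n}-L_m+L_r-L_{r+j+1}.
$$
These functions are bounded in $W$ by \eqref{DL}. Changing $n$ or $j$ by one
changes $f$ by some $\pm\ell_{\mu_k}$, and the $\ell_\mu$ are uniformly bounded
on $|w|\le R$. Apply Lemma~\ref{diag} with $i=n-j$, first with $j$ fixed and then
with $n$ fixed. In the second case, continue the finite sequence
$f_0,\dots,f_n$ by repeating its last term. Both sums in Lemma~\ref{schur} are
then bounded, and (ii) follows.
\end{proof}

\subsection{Sinusoidal Case}
We finish with a clock whose steps are modulated by a sinusoid. Here the
condition of Theorem~\ref{faber} can be evaluated exactly. Let $\langle x\rangle$
denote the distance from $x$ to the nearest integer.

\begin{theorem}[Arithmetic Transition]\label{sine}
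Let $\mu_k=1+\varepsilon\cos\theta_k$, where $\theta_k=\theta_0+2\pi k\alpha$,
$\alpha$ is irrational, and $0<\varepsilon<1$. Then $\T$ has uniformly bounded
shifts, or equivalently the gain property, if and only if $\varepsilon<2/3$ and
\begin{equation}\label{series}
\sum_{q=1}^\infty\frac{\rho^q}{q\langle q\alpha\rangle}<\infty,
\quad\text{where }\rho=\frac{1-\sqrt{1-2\varepsilon^2}}{\varepsilon}.
\end{equation}
In particular, these properties hold for $\varepsilon<\varepsilon_c$ and fail for
$\varepsilon>\varepsilon_c$, where
$$
\varepsilon_c=\frac2{2e^\beta+e^{-\beta}},\qquad
\beta=\limsup_{q\to\infty}\frac1q\log\frac1{\langle q\alpha\rangle}\in[0,\infty].
$$
\end{theorem}

\begin{proof}
The time scale is recurrent and its steps are dense in
$[1-\varepsilon,1+\varepsilon]$, so Theorem~\ref{faber} applies. Its limit
distribution is the law of $1+\varepsilon\cos\theta$ with $\theta$ uniform. For
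$x\in J$ there is a $\xi\in[-1,1]$ with
$1+(1+\varepsilon\cos\theta)x=\varepsilon x(\cos\theta-\xi)$. The mean of
$\log|\cos\theta-\xi|$ is $-\log2$, so $U(x)=\log(\varepsilon|x|/2)$. Thus $U<0$
on $J$ exactly when $\varepsilon<2(1-\varepsilon)$, that is, when
$\varepsilon<2/3$. Assume this from now on. By \eqref{DL}, it remains to show
that \eqref{series} is equivalent to $\sup_n\|L_n\|_W<\infty$.

The function
$$
\chi(w):=\varepsilon^{-1}-\sqrt{\varepsilon^{-2}-1+w}
$$
is analytic for $|w|<5/4$, and $\chi(-w)$ has positive Taylor coefficients. Hence
$\|\chi\|_W=\chi(-1)=\rho<1$. Since $w=1+\chi^2-2\chi/\varepsilon$,
$$
w\Big(1+(1+\varepsilon\cos\theta)\frac{2\chi}{\varepsilon w}\Big)
=(1+\chi e^{\ii\theta})(1+\chi e^{-\ii\theta}).
$$
For $0<w<1$ we have $0<\chi<1$, so the logarithm of the right side has mean
zero in $\theta$. This says that $\Phi(2\chi/(\varepsilon w))=1/w$, so
$z(w)=2\chi/(\varepsilon w)$. Consequently
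$$
\ell_{1+\varepsilon\cos\theta}
=2\sum_{q=1}^\infty\frac{(-1)^{q-1}}q\,\chi^q\cos q\theta,
$$
with convergence in $W$. Since
$|\sum_{k<n}\cos q\theta_k|\le1/(2\langle q\alpha\rangle)$, the norm $\|L_n\|_W$
is at most the sum in \eqref{series}.

Conversely, suppose that $\|L_n\|_W$ is bounded. Let
$f(\theta)=\ell_{1+\varepsilon\cos\theta}(-1)$ and
$f_n(\theta)=\sum_{k<n}f(\theta+2\pi k\alpha)$. We have
$f_n(\theta_m)=L_{m+n}(-1)-L_m(-1)$, and the $\theta_m$ are dense modulo $2\pi$.
So the $f_n$ are uniformly bounded. Their Ces\`aro means converge weak-$*$ to a
bounded function $g$ with $\hat g(0)=0$ and
$$
|\hat g(\pm q)|=\frac{|\hat f(q)|}{|1-e^{2\pi\ii q\alpha}|}
=\frac{\rho^q}{2q|\sin\pi q\alpha|},\quad q\ge1.
$$
These numbers are comparable to the terms $s_q$ of \eqref{series}. In particular,
$s_q\le M$.

Let $q_n$ be the denominators of the convergents of $\alpha$, and suppose $q$ is
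not one of them. If $\langle q\alpha\rangle\ge1/(2q)$, then $s_q\le2\rho^q$.
Otherwise Legendre's criterion gives $q=lq_n$ with $l\ge2$ and
$\langle q\alpha\rangle\ge\langle q_n\alpha\rangle$, so that
$s_q\le\rho^{q-q_n}s_{q_n}\le M\rho^{q/2}$. These frequencies therefore form an
absolutely convergent part of the Fourier series of $g$. Removing it leaves a
bounded function with spectrum in $\{\pm q_n\}$. As $q_{n+2}\ge2q_n$, this is a
finite union of Hadamard lacunary sequences. Any bounded function with
spectrum in such a set has an absolutely convergent Fourier series
\cite[Section 5.7]{rudin}. This proves \eqref{series}.

Finally, the series converges if $\rho<e^{-\beta}$ and diverges if
$\rho>e^{-\beta}$. Since $\varepsilon=2\rho/(2+\rho^2)$ increases with
$\rho\in[0,1]$, the last assertion follows.
\end{proof}

\begin{example} \rm
If $\alpha$ is rational, the graininess $1+\varepsilon\cos2\pi k\alpha$ is
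periodic, and Theorem~\ref{balance} gives the gain property for every
$0<\varepsilon<1$. If $\alpha$ is an irrational algebraic number, then
$\beta=0$, and the gain property holds exactly when $\varepsilon<2/3$. The same
is true for almost every $\alpha$. If the convergents of $\alpha$ satisfy
$q_{n+1}\ge e^{nq_n}$ for all $n$, then $\beta=\infty$, and the gain property
fails for every $0<\varepsilon<1$. Yet in all of these irrational cases $t_n-n$
is bounded, and for fixed $\varepsilon<2/3$ the stability region is the same.
\end{example}

\end{document}
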